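# Spectral Error Bounds for Backward Selection of Sensor Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider keeping $q$ of $p$ candidate sensors in a linear imaging system, where each sensor takes $d$ measurements and the noise is uncorrelated between sensors. Sharif and Kamalabadi bounded the sum of squared errors after one step of clustered sequential backward selection (CSBS). Their bound, and the sharper one of Youssef, require the effective dimension of the data to be smaller than $p$. Here, a bound is derived for every $q$ without that requirement. It multiplies the error of the full array by a factor that depends only on $q$ and the $p$ largest eigenvalues of the whitened data covariance, and not otherwise on $d$ or the image size. A randomized backward algorithm meets the bound in expectation, and CSBS itself meets it when one sensor is removed. The factor is the best possible for every spectrum when one sensor is removed or one is kept. For the other values of $q$, it is asymptotically the best possible when the largest eigenvalue stays bounded and its multiplicity grows. A weaker bound is proved for CSBS after any number of steps, and an example shows that CSBS cannot meet the stronger one in general.**

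***Index Terms*—Determinantal sampling, image formation, sensor configuration, sequential backward selection, stochastic domination, subset selection.**

## I. Introduction

Once the unknown field has been discretized, a tomographic or interferometric imaging system is described by the matrix equation

$$\mathbf y=\mathbf A\mathbf x+\mathbf w \tag{1}$$

where $\mathbf x\in\mathbb C^n$ is the image and $\mathbf w$ is noise. With a sensor at each of $p$ candidate locations and $d$ measurements per sensor, $\mathbf A$ has $m=pd$ rows. A designer who can afford $q$ sensors must therefore choose $q$ groups of rows. The question studied here is how much the sum of squared errors (SSE) of the reconstruction must grow as a result.

Sharif and Kamalabadi [1], building on the single-row method of [2], introduced the clustered sequential backward selection (CSBS) algorithm. With the SSE criterion, it repeatedly discards the sensor whose removal leaves the smallest SSE. Let $\mathbf{\Sigma_x}$ be the image covariance, $\mathbf{\Sigma_e}$ the error covariance of the full array, and $r=n-\operatorname{tr}\{\mathbf{\Sigma}_{\mathbf x}^{-1}\mathbf{\Sigma_e}\}$ the effective dimension. Theorem 1 of [1] bounds the SSE after one removal by

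$$\left(1+\frac{dp}{p-r}\right)\operatorname{tr}\{\mathbf{\Sigma_e}\} \tag{2}$$

under a condition on each sensor, labeled (C.1) there, which forces $r<p$.

Better bounds are known in the subset selection literature. For $d=1$ and no prior, the factor $(p-n+1)/(q-n+1)$ is achievable when $q\ge n$; see [3], [4], and the recent account [5]. For general $d$, the strongest bound of this type that we know is due to Youssef [6, Theorem 1.2]. For $q\ge r$, it gives a configuration whose SSE is at most

$$\operatorname{tr}\{\mathbf{\Sigma_e}\}+\frac{p-q}{q+1-r}\,\nu,\qquad \nu=\operatorname{tr}\{\mathbf{\Sigma_e}\}-\operatorname{tr}\{\mathbf{\Sigma}_{\mathbf x}^{-1}\mathbf{\Sigma}_{\mathbf e}^2\}. \tag{3}$$

For $d=1$, determinantal sampling gives related bounds [7], including some for $q<r$ [8], and exact expectation formulas [9]–[11]. In imaging, however, one sensor may resolve many degrees of freedom. Then $r$ can far exceed $p$, and neither (2) nor (3) applies, even to one removal.

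This paper treats every $d$, $q$, and $r$, assuming that the noise is uncorrelated between sensors. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the whitened data covariance, and let $e_q$ be the elementary symmetric polynomial of degree $q$. We give a randomized algorithm whose expected SSE is at most $\rho_1\operatorname{tr}\{\mathbf{\Sigma_e}\}$, where

$$\rho_1=1+(\lambda_1-1)\frac{e_q(\lambda_2,\dots,\lambda_p)}{e_q(\lambda_1,\dots,\lambda_p)}. \tag{4}$$

Only $p$ of the $pd$ eigenvalues appear. A finer, mode-by-mode form of the bound implies (3). Taking $q=p-1$ replaces (2), for CSBS itself and without (C.1), by

$$\left(1+\frac{1-1/\lambda_1}{1/\lambda_1+\cdots+1/\lambda_p}\right)\operatorname{tr}\{\mathbf{\Sigma_e}\}. \tag{5}$$

There is no spectrum for which the factor in (5) can be lowered.

For $d=1$, the bound (4) follows from a volume sampling identity of Rodomanov and Kropotov [9]. Our main contribution is that it remains true for sensors of any size. The proof uses a stochastic domination theorem for determinantal measures.

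Section II fixes the statistical model. Section III presents the algorithm, proves the upper bounds, and compares them with earlier ones. Section IV constructs worst-case arrays, and Section V summarizes.

## II. Statistical Formulation

In (1), let $\mathbf x$ and $\mathbf w$ be uncorrelated, with known means and positive definite covariances $\mathbf{\Sigma_x}$ and $\mathbf{\Sigma_w}$. Sensor $i$ owns a set $\Pi_i$ of $d$ rows. We assume that $\mathbf{\Sigma_w}$ is block diagonal with respect to these sets, so that each sensor can be whitened separately, as in [1]. Put $\tilde{\mathbf A}=\mathbf{\Sigma}_{\mathbf w}^{-1/2}\mathbf A$, and let $\tilde{\mathbf A}_i$ consist of its rows in $\Pi_i$. For a configuration $S\subseteq\{1,\dots,p\}$, the linear minimum mean square error estimate has error covariance

$$\mathbf{\Sigma_e}(S)=\Big(\mathbf{\Sigma}_{\mathbf x}^{-1}+\sum_{i\in S}\tilde{\mathbf A}_i^H\tilde{\mathbf A}_i\Big)^{-1} \tag{6}$$

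and $\mathrm{SSE}(S)=\operatorname{tr}\{\mathbf{\Sigma_e}(S)\}$. Without an argument, $\mathbf{\Sigma_e}$ refers to the full array. Throughout, $1\le q\le p-1$, and $\preceq$ is the positive semidefinite order.

The whitened data covariance is $\mathbf C=\mathbf I+\tilde{\mathbf A}\mathbf{\Sigma_x}\tilde{\mathbf A}^H$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge1$. Appending zero rows to the sensors changes neither (6) nor $\lambda_1,\dots,\lambda_p$. We may therefore assume $m\ge n$.

For an $m\times m$ matrix $\mathbf X$, let $\mathbf X[T]$ be its principal submatrix on a row set $T$, with $\det\mathbf X[\emptyset]=1$. Put $\Pi_S=\bigcup_{i\in S}\Pi_i$. For $\mathbf X\succ0$, let $\mathbf X_S^+$ be the $m\times m$ matrix that equals $\mathbf X[\Pi_S]^{-1}$ on $\Pi_S\times\Pi_S$ and is zero elsewhere. The Woodbury formula turns (6) into

$$\mathbf{\Sigma_e}(S)=\mathbf{\Sigma_x}-\mathbf{\Sigma_x}\tilde{\mathbf A}^H\mathbf C_S^+\tilde{\mathbf A}\mathbf{\Sigma_x}. \tag{7}$$

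Take a singular value decomposition $\tilde{\mathbf A}\mathbf{\Sigma}_{\mathbf x}^{1/2}=\sum_{j=1}^n\sqrt{\lambda_j-1}\,\mathbf u_j\mathbf v_j^H$, and extend the $\mathbf u_j$ to an orthonormal eigenbasis of $\mathbf C$. The image modes $\mathbf f_j=\lambda_j^{-1/2}\mathbf{\Sigma}_{\mathbf x}^{1/2}\mathbf v_j$ satisfy

$$\mathbf{\Sigma_e}=\sum_{j=1}^n\mathbf f_j\mathbf f_j^H,\qquad \mathbf{\Sigma_x}=\sum_{j=1}^n\lambda_j\mathbf f_j\mathbf f_j^H. \tag{8}$$

With $b_j=1-1/\lambda_j$, the quantities in (2) and (3) become

$$r=\sum_{j=1}^m b_j,\qquad \nu=\sum_{j=1}^n b_j\|\mathbf f_j\|^2. \tag{9}$$

We also use the partial sums $r_k=b_1+\dots+b_k$. They always satisfy $r_k\le r$ and $r_k<k$.

Finally, let $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_p)$, and let the subscript $\setminus j$ denote deletion of the $j$th entry. Define

$$\theta_j=\frac{e_q(\boldsymbol\lambda_{\setminus j})}{e_{q-1}(\boldsymbol\lambda_{\setminus j})}\ \ (j\le p),\qquad \theta_j=\theta_p\ \ (j>p),\qquad \rho_j=\frac{\lambda_j(1+\theta_j)}{\lambda_j+\theta_j}. \tag{10}$$

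For $j\le p$, the identity $e_q(\boldsymbol\lambda)=e_q(\boldsymbol\lambda_{\setminus j})+\lambda_je_{q-1}(\boldsymbol\lambda_{\setminus j})$ gives

$$\frac1{\lambda_j+\theta_j}=\frac{e_{q-1}(\boldsymbol\lambda_{\setminus j})}{e_q(\boldsymbol\lambda)},\qquad \rho_j=1+(\lambda_j-1)\frac{e_q(\boldsymbol\lambda_{\setminus j})}{e_q(\boldsymbol\lambda)} \tag{11}$$

which agrees with (4).

## III. Protected Backward Selection Algorithm

Let $g_j=\max\{\lambda_j/\lambda_p-1,0\}$, so that $g_j=0$ for $j\ge p$. Define

$$\mathbf G=\sum_{j=1}^m g_j\mathbf u_j\mathbf u_j^H,\qquad c_l=\binom ql\Big/\binom pl\quad(0\le l\le q) \tag{12}$$

and put $c_l=0$ for $l>q$. The protected backward selection (PBS) algorithm has three steps.

1) Draw a set $T$ of rows with probability proportional to $c_{|T|}\det\mathbf G[T]$.
2) Protect every sensor that owns a row of $T$. There are at most $|T|\le q$ of them.
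3) Remove unprotected sensors one at a time, uniformly at random, until $q$ sensors remain.

For single rows, the idea of completing a determinantal sample with plain random samples appears in [8] and [12]. In PBS, rows are drawn but whole sensors are kept, and the weights $c_l$ are computed from $p$ rather than $m$.

### A. Computational Complexity

Let $\mathbf U=[\mathbf u_1,\dots,\mathbf u_m]$. By the Cauchy–Binet formula,

$$\det\mathbf G[T]=\sum_{|J|=|T|}|\det\mathbf U_{T,J}|^2\prod_{j\in J}g_j.$$

Step 1 can therefore be carried out by the standard method [13]. Draw a size $l$ with probability proportional to $c_le_l(g_1,\dots,g_p)$. Next, draw an $l$-set $J$ with probability proportional to $\prod_{j\in J}g_j$. Then draw an $l$-set $T$ with probability $|\det\mathbf U_{T,J}|^2$, which takes $l$ Gram–Schmidt steps of cost $O(ml)$ each.

At most $n$ of the $g_j$ are nonzero, and a thin singular value decomposition supplies their eigenvectors. Given $\tilde{\mathbf A}$, the total cost is $O(mn^2)$.

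### B. Upper Bounds on Performance of PBS and CSBS

We need one known result. For a positive semidefinite matrix $\mathbf X$, let $E_{\mathbf X}$ denote expectation over a random index set $T$ with probabilities $\det\mathbf X[T]/\det(\mathbf I+\mathbf X)$.

*Lemma 1 (Stochastic Domination):* If $0\preceq\mathbf X\preceq\mathbf X'$ and the set function $\varphi$ is nonincreasing under inclusion, then $E_{\mathbf X'}[\varphi]\le E_{\mathbf X}[\varphi]$.

*Proof:* By [14, (2.12)], the two laws are the determinantal measures with kernels $\mathbf I-(\mathbf I+\mathbf X)^{-1}\preceq\mathbf I-(\mathbf I+\mathbf X')^{-1}$. Ordered kernels give stochastically ordered measures. This is [14, Theorem 2.9], due to Lyons and to Borcea, Brändén, and Liggett [15]. ■

The next lemma is the central step. Its equality case is the identity of [9].

*Lemma 2:* Let $\mathbf\Theta=\sum_{j=1}^m\theta_j\mathbf u_j\mathbf u_j^H$. The output $S$ of PBS satisfies

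$$E[\mathbf C_S^+]\succeq(\mathbf C+\mathbf\Theta)^{-1} \tag{13}$$

with equality when $d=1$.

*Proof:* See Appendix A. ■

The following estimates make the factors $\rho_j$ easier to use. Part (c) is similar to an estimate in [16].

*Lemma 3:*

(a) For all $j$, $\theta_j\le\theta_p$ and $\rho_j\le\rho_1$. For $j\le p$, $\rho_1-\rho_j\le\lambda_1-\lambda_j$.

(b) If $q+1>r_p$, then $\rho_j\le1+b_j(p-q)/(q+1-r_p)$ for all $j$.

(c) For every integer $h$ with $1\le h\le q$,
$$\rho_1\le1+\frac{p-q}{q-h+1}\cdot\frac{\lambda_{h+1}+\dots+\lambda_p}{p-h}.$$

(d) Let $\bar r=\sum_{j=1}^m\frac{q(\lambda_j-1)}{p+q(\lambda_j-1)}$. If $q>\bar r+1$, then $1+\theta_p\le p/(q-1-\bar r)$.

*Proof:* See Appendix B. ■

*Theorem 1 (Spectral Upper Bound):* For every array in the model of Section II and every $1\le q\le p-1$, the output $S$ of PBS satisfies

$$E[\mathbf{\Sigma_e}(S)]\preceq\sum_{j=1}^n\rho_j\mathbf f_j\mathbf f_j^H\preceq\rho_1\mathbf{\Sigma_e}. \tag{14}$$

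The first inequality is an equality when $d=1$. In particular, some configuration $S$ of $q$ sensors has

$$\mathrm{SSE}(S)\le\sum_{j=1}^n\rho_j\|\mathbf f_j\|^2\le\rho_1\operatorname{tr}\{\mathbf{\Sigma_e}\}. \tag{15}$$

For $q=p-1$, the configuration chosen by CSBS satisfies (15).

*Proof:* The vector $\mathbf{\Sigma_x}\tilde{\mathbf A}^H\mathbf u_j$ equals $\sqrt{\lambda_j(\lambda_j-1)}\,\mathbf f_j$ for $j\le n$ and vanishes for $j>n$. Taking expectations in (7) and using (8) and (13), we obtain

$$E[\mathbf{\Sigma_e}(S)]\preceq\sum_{j=1}^n\left(\lambda_j-\frac{\lambda_j(\lambda_j-1)}{\lambda_j+\theta_j}\right)\mathbf f_j\mathbf f_j^H$$

with equality when $d=1$. The coefficient in parentheses is $\rho_j$. Lemma 3(a) and (8) give the second inequality in (14).

Taking traces shows that the best configuration of $q$ sensors satisfies (15). When $q=p-1$, CSBS examines all such configurations and returns the best. ■

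Because (14) is a matrix inequality, it also bounds the expected weighted SSE for all nonnegative pixel weights at once. Moreover, the excess $\mathrm{SSE}(S)-\operatorname{tr}\{\mathbf{\Sigma_e}\}$ is nonnegative. By Markov's inequality, one run of PBS has at most $1+\epsilon$ times the excess allowed by (15) with probability at least $\epsilon/(1+\epsilon)$.

*Theorem 2 (Upper Bound for CSBS):* For every array in the model of Section II, the SSE after CSBS removes one sensor is at most

$$\operatorname{tr}\{\mathbf{\Sigma_e}\}+\frac{\nu}{p-r_p}\le\left(1+\frac{b_1}{p-r_p}\right)\operatorname{tr}\{\mathbf{\Sigma_e}\}. \tag{16}$$

When $q$ sensors remain, the SSE is at most

$$\operatorname{tr}\{\mathbf{\Sigma_e}\}\prod_{k=q+1}^p\left(1+\frac{b_1}{k-r_k}\right). \tag{17}$$

*Proof:* For $q=p-1$, the hypothesis of Lemma 3(b) reads $p>r_p$, which always holds. Combining that lemma with (15) and (9) gives (16).

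Now consider a stage at which $k\ge2$ sensors remain. Their data covariance is a principal submatrix of $\mathbf C$. By Cauchy interlacing, its $j$th largest eigenvalue is at most $\lambda_j$ for each $j\le k$. Applying (16) to this smaller array shows that the next removal multiplies the SSE by at most $1+b_1/(k-r_k)$. This proves (17). ■

### C. Connections to Earlier Bounds

1) *The bound of [1]:* The right side of (16) is (5). Whenever (2) applies, its excess over $\operatorname{tr}\{\mathbf{\Sigma_e}\}$ is at least $dp$ times that of (5), since $b_1<1$ and $r_p\le r$.

2) *The bound of [6]:* By (9) and Lemma 3(b), inequality (15) implies (3) with $r$ replaced by $r_p\le r$, for all $q>r_p-1$. Thus (15) is never weaker than (3). It also covers arrays for which (3) says nothing. Suppose that $\lambda_2=\dots=\lambda_n=2$ and $n\ge2p+1$. Then $r\ge p$, so (3) applies to no $q<p$. Lemma 3(c) with $h=1$ gives $\rho_1\le1+2(p-q)/q$, however large $\lambda_1$, $n$, and $d$ are.

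3) *The bound of [8]:* Let $\mathbf\Sigma(t)=(\mathbf{\Sigma}_{\mathbf x}^{-1}+t\tilde{\mathbf A}^H\tilde{\mathbf A})^{-1}$. For $d=1$ and $q\ge4\bar r$, [8, Theorem 1] gives a configuration with SSE at most
$$\Big(1+8\bar r/q+8\sqrt{\ln(q/\bar r)/q}\Big)\operatorname{tr}\{\mathbf\Sigma(q/p)\}.$$
The coefficient of $\mathbf f_j\mathbf f_j^H$ in $\mathbf\Sigma(t)$ is $\lambda_j/(1+t(\lambda_j-1))$, which equals $\rho_j$ at $t=1/(1+\theta_j)$. Hence (14) and Lemma 3(a), (d) give, for every $d$ and $q>\bar r+1$,
$$E[\mathbf{\Sigma_e}(S)]\preceq\mathbf\Sigma\Big(\frac1{1+\theta_p}\Big)\preceq\frac{q}{q-1-\bar r}\,\mathbf\Sigma(q/p).$$
For $q\ge\max\{2,4\bar r\}$, this factor is at most $1+4(1+\bar r)/q$, which is smaller than that of [8].

4) *Volume sampling of rows:* One could draw $q$ of the $m$ rows as in [9] and keep the sensors that own them. The identity of [9] then gives (14) with the $\theta_j$ formed from all $m$ eigenvalues. Those values are at least $(pd-q)/q$, so they grow with $d$.

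Algorithms that round a convex relaxation, such as [17] and [18] for $d=1$, are compared with the optimal design rather than the full array. We make no claim about that benchmark.

## IV. Worst-Case Arrays

### A. Tightness of the Spectral Bound

Fix $p$, $q$, $d$, $n\le pd$, and $\lambda_1\ge\dots\ge\lambda_n\ge1$, with $\lambda_j=1$ for $j>n$. Let $\rho^*$ be the supremum of $\min_{|S|=q}\mathrm{SSE}(S)/\operatorname{tr}\{\mathbf{\Sigma_e}\}$ over all arrays and priors with these parameters. No algorithm can guarantee a factor below $\rho^*$, and Theorem 1 gives $\rho^*\le\rho_1$.

*Theorem 3 (Tightness):* There is an absolute constant $K$ for which the following statements hold.

(a) If $q\in\{1,p-1\}$, or if $\lambda_2=\dots=\lambda_p$, then $\rho^*=\rho_1$.

(b) For every $q$ and every $1\le\ell\le\min\{n,p\}$,
$$\rho^*\ge\rho_1-(\lambda_1-\lambda_\ell)-K\lambda_1^2/\sqrt\ell.$$

(c) Let $n\le p$, and prescribe any $\mathbf{\Sigma_x}\succeq\mathbf{\Sigma_e}\succ0$. There is an array with these covariances in which every configuration of $q$ sensors has
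$$\mathrm{SSE}(S)\ge\sum_{j=1}^n\rho_j\|\mathbf f_j\|^2-K\lambda_1^2\|\mathbf{\Sigma_e}\|_F.$$

For bounded $\lambda_1$, the Frobenius norm term in (c) is small relative to $\operatorname{tr}\{\mathbf{\Sigma_e}\}$ when the error is spread over many directions.

*Proof:* Let $\mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\mathbf B=\mathbf I-\mathbf\Lambda^{-1}$. Given an invertible $\mathbf F=[\mathbf f_1,\dots,\mathbf f_n]$ and an $m\times n$ matrix $\mathbf U$ with orthonormal columns, set

$$\mathbf{\Sigma_x}=\mathbf F\mathbf\Lambda\mathbf F^H,\qquad\tilde{\mathbf A}=\mathbf U\mathbf B^{1/2}\mathbf F^{-1}.$$

Then $\mathbf C=\mathbf I+\mathbf U(\mathbf\Lambda-\mathbf I)\mathbf U^H$ and $\mathbf{\Sigma_e}=\mathbf F\mathbf F^H$. By simultaneous diagonalization, every pair in (c) has this form.

Let $n'=\min\{n,p\}$, and let $\mathbf Q$ be a $p\times p$ unitary matrix. The subscript $0$ will denote the first $n'$ columns of $\mathbf Q$ and $\mathbf F$, and the leading $n'\times n'$ blocks of $\mathbf\Lambda$ and $\mathbf B$. Form the first $n'$ columns of $\mathbf U$ by placing $\mathbf Q_0$ on the first rows of the $p$ sensors. Take the other columns to be coordinate vectors of the remaining rows.

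The matrix $\mathbf F^{-1}\mathbf{\Sigma_e}(S)\mathbf F^{-H}$ is then block diagonal. Its leading block is $\mathbf N_S^{-1}$, where

$$\mathbf N_S=\mathbf\Lambda_0^{-1}+\mathbf B_0^{1/2}\mathbf Q_0^H\mathbf D_S\mathbf Q_0\mathbf B_0^{1/2}$$

and $\mathbf D_S$ is the coordinate projection of $\mathbb C^p$ onto $S$. Therefore

$$\mathrm{SSE}(S)\ge\psi_S(\mathbf Q):=\operatorname{tr}\{\mathbf F_0^H\mathbf F_0\mathbf N_S^{-1}\}. \tag{18}$$

Now $\mathbf N_S^{-1}$ is itself the error covariance of an array with $d=1$, coordinate vectors as modes, and data covariance $\hat{\mathbf C}=\mathbf Q\operatorname{diag}(\boldsymbol\lambda)\mathbf Q^H$. By the equality case of Theorem 1, for each $\mathbf Q$ there is a distribution on $q$-sets with

$$E[\mathbf N_S^{-1}]=\operatorname{diag}(\rho_1,\dots,\rho_{n'}). \tag{19}$$

For (a), let $\mathbf Q$ be the Fourier matrix, whose first column $\mathbf u$ is constant. By (7),

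$$(\mathbf N_S^{-1})_{11}=\lambda_1-\lambda_1(\lambda_1-1)\mathbf u^H\hat{\mathbf C}_S^+\mathbf u.$$

Since $\hat{\mathbf C}$ is circulant, this number is invariant under cyclic shifts of $S$. These shifts act transitively on sets of size $1$ and on sets of size $p-1$. If $\lambda_2=\dots=\lambda_p$, the number is invariant under all permutations. In each case it does not depend on $S$, so it equals $\rho_1$ by (19). Taking $\mathbf F=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ in (18) and letting $\epsilon\to0$ proves (a).

For (b) and (c), note that $\mathbf N_S\succeq\mathbf I/\lambda_1$ and $\|\mathbf F_0^H\mathbf F_0\|_F\le\|\mathbf{\Sigma_e}\|_F$. The map $\mathbf Q\mapsto\mathbf N_S$ is $2$-Lipschitz in the Frobenius norm. Thus $\psi_S$ is Lipschitz with constant $L=2\lambda_1^2\|\mathbf{\Sigma_e}\|_F$.

Draw $\mathbf Q$ from Haar measure. Invariance under row permutations shows that all the $\psi_S$ have the same mean. By [19, Corollary 17], an $L$-Lipschitz function of $\mathbf Q$ deviates from its mean by more than $tL$ with probability at most $2\exp(-K_0pt^2)$, where $K_0>0$ is absolute. There are fewer than $2^p$ configurations. Hence, for a large enough absolute constant $t$, some $\mathbf Q$ places all the $\psi_S(\mathbf Q)$ in one interval of length $2tL$.

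By (19), this interval contains $\sum_{j\le n'}\rho_j\|\mathbf f_j\|^2$. So every $q$-set satisfies

$$\mathrm{SSE}(S)\ge\sum_{j\le n'}\rho_j\|\mathbf f_j\|^2-4t\lambda_1^2\|\mathbf{\Sigma_e}\|_F.$$

This gives (c) with $K=4t$. For (b), let $\mathbf F$ be diagonal with its first $\ell$ entries equal to $1$ and the others equal to $\epsilon$. As $\epsilon\to0$, we have $\operatorname{tr}\{\mathbf{\Sigma_e}\}\to\ell$ and $\|\mathbf{\Sigma_e}\|_F\to\sqrt\ell$. Lemma 3(a) gives $\rho_j\ge\rho_1-(\lambda_1-\lambda_\ell)$ for $j\le\ell$, and (b) follows. ■

### B. A Limitation of Greedy Removal

Suppose that $\lambda_2\le\kappa$. By Lemma 3(c), PBS achieves the factor $1+\kappa(p-q)/q$ in expectation. For CSBS, we have $k-r_k\ge(k-1)/\kappa$ and $1+\kappa/(k-1)\le(k/(k-1))^\kappa$, so (17) gives the factor $(p/q)^\kappa$. The next result shows that an exponent greater than one is unavoidable for CSBS.

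*Theorem 4 (Lower Bound for CSBS):* Let $1<\alpha<\sqrt\kappa$. There is a constant $K'=K'(\alpha,\kappa)>0$ with the following property. For all $1\le q<p$, there is an array with $\lambda_2\le\kappa$ on which CSBS returns a configuration with

$$\mathrm{SSE}(S)\ge K'(p/q)^\alpha\operatorname{tr}\{\mathbf{\Sigma_e}\}.$$

*Proof:* See Appendix C. ■

For large $p/q$, CSBS therefore violates (15) on these arrays.

## V. Summary and Conclusion

For sensors with mutually uncorrelated noise, the loss from keeping $q$ of $p$ sensors is controlled by the $p$ largest eigenvalues of the whitened data covariance, however many measurements each sensor takes. The bound removes condition (C.1) from the theorem of [1], gives the exact worst-case factor for one step of CSBS, and implies the bound of [6]. PBS meets it in expectation for every $q$.

Two questions remain open. We do not have a deterministic polynomial-time algorithm that meets (15) for general $d$ and $q$. Also, when $\lambda_2\le\kappa$, we have only placed the worst-case exponent of $p/q$ for CSBS between $\sqrt\kappa$ and $\kappa$.

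## Appendix A: Proof of Lemma 2

We first prove (13) for

$$\mathbf C'=\lambda_p(\mathbf I+\mathbf G)=\sum_{j=1}^m\max\{\lambda_j,\lambda_p\}\mathbf u_j\mathbf u_j^H\succeq\mathbf C$$

and then pass to $\mathbf C$.

*Step 1: The law of $S$.* Let $k(T)$ be the number of sensors that own a row of $T$. When $k(T)\le q$, define

$$\varphi(T)=c_{|T|}/c_{k(T)}.$$

The number of $q$-sets $S$ with $T\subseteq\Pi_S$ is then $\binom{p-k(T)}{q-k(T)}=\binom pqc_{k(T)}$. For $\mathbf X\succeq0$, put

$$Z(\mathbf X)=\sum_Tc_{|T|}\det\mathbf X[T],\qquad Z_S(\mathbf X)=\binom pq^{-1}\sum_{T\subseteq\Pi_S}\varphi(T)\det\mathbf X[T].$$

Both are positive because of the term $T=\emptyset$. Sets with $k(T)>q$ have $c_{|T|}=0$, so the count above gives $\sum_{|S|=q}Z_S=Z$. Given $T$, PBS returns a uniformly random $q$-set with $T\subseteq\Pi_S$. It therefore returns $S$ with probability $Z_S(\mathbf G)/Z(\mathbf G)$.

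*Step 2: The function $\varphi$ is nonincreasing on subsets of $\Pi_S$.* Add one row of $\Pi_S$ to $T\subset\Pi_S$, and write $l=|T|$ and $k=k(T)\le l$. If $l\ge q$, the new value of $\varphi$ is zero.

Otherwise, use $c_{l+1}/c_l=(q-l)/(p-l)$. This ratio is less than one and decreases with $l$. If the new row belongs to a sensor that already owns a row of $T$, then $\varphi$ is multiplied by this ratio. If not, $\varphi$ is multiplied by

$$\frac{(q-l)/(p-l)}{(q-k)/(p-k)}\le1.$$

*Step 3: Differentiation.* We can write

$$Z_S(\mathbf X)=\binom pq^{-1}\det(\mathbf I+\mathbf X[\Pi_S])\;E_{\mathbf X[\Pi_S]}[\varphi].$$

Fix $\mathbf a\in\mathbb C^m$ and let $\mathbf X_t=\mathbf G+t\mathbf a\mathbf a^H$ for $t\ge0$. By Step 2 and Lemma 1, the last factor is nonincreasing along $\mathbf X_t$. With all derivatives taken from the right at $t=0$, it follows that

$$\frac{d}{dt}\ln Z_S(\mathbf X_t)\le\mathbf a^H(\mathbf I+\mathbf G)_S^+\mathbf a.$$

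Multiplying by $Z_S(\mathbf G)/Z(\mathbf G)$ and summing over $S$ yields

$$\frac{d}{dt}\ln Z(\mathbf X_t)\le\mathbf a^HE[(\mathbf I+\mathbf G)_S^+]\,\mathbf a. \tag{20}$$

The sum of the principal minors of a given order is unitarily invariant. We may therefore evaluate the left side of (20) in the basis $\{\mathbf u_j\}$, where $\mathbf G$ is diagonal. With $\mathbf g=(g_1,\dots,g_m)$,

$$Z(\mathbf G)=\sum_{l=0}^qc_le_l(\mathbf g),\qquad\frac{d}{dt}Z(\mathbf X_t)=\sum_{j=1}^m|\mathbf u_j^H\mathbf a|^2\sum_{l=1}^qc_le_{l-1}(\mathbf g_{\setminus j}).$$

Since $g_j=0$ for $j\ge p$, the entries beyond the $p$th can be dropped, and the inner sum for $j>p$ equals that for $j=p$. For any $p$ variables, expanding the products gives

$$e_q(1+\xi_1,\dots,1+\xi_p)=\sum_{l=0}^q\binom{p-l}{q-l}e_l(\boldsymbol\xi)=\binom pq\sum_{l=0}^qc_le_l(\boldsymbol\xi).$$

Evaluate this identity and its partial derivatives at $\xi_j=g_j$, where $1+g_j=\lambda_j/\lambda_p$. Writing $j'=\min\{j,p\}$ and using (11), we find

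$$\frac{d}{dt}\ln Z(\mathbf X_t)=\lambda_p\sum_{j=1}^m|\mathbf u_j^H\mathbf a|^2\,\frac{e_{q-1}(\boldsymbol\lambda_{\setminus j'})}{e_q(\boldsymbol\lambda)}=\lambda_p\,\mathbf a^H(\mathbf C'+\mathbf\Theta)^{-1}\mathbf a.$$

Because $(\mathbf I+\mathbf G)_S^+=\lambda_p(\mathbf C')_S^+$, inequality (20) becomes

$$\mathbf R:=E[(\mathbf C')_S^+]\succeq(\mathbf C'+\mathbf\Theta)^{-1}. \tag{21}$$

If $d=1$, then $\varphi\equiv1$ and $\mathbf C'=\mathbf C$. In that case (20) and (21) are equalities, which proves the equality statement.

*Step 4: From $\mathbf C'$ to $\mathbf C$.* Put $\mathbf z=(\mathbf C+\mathbf\Theta)^{-1}\mathbf a$ and $\mathbf z_S=(\mathbf C')_S^+\mathbf R^{-1}\mathbf z$. The random vector $\mathbf z_S$ is supported on $\Pi_S$ and has mean $\mathbf z$. Since $(\mathbf C')_S^+\mathbf C'(\mathbf C')_S^+=(\mathbf C')_S^+$, inequality (21) gives

$$E[\mathbf z_S^H\mathbf C'\mathbf z_S]=\mathbf z^H\mathbf R^{-1}\mathbf z\le\mathbf z^H(\mathbf C'+\mathbf\Theta)\mathbf z.$$

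Since $\mathbf C'-\mathbf C\succeq0$, Jensen's inequality gives $E[\mathbf z_S^H(\mathbf C'-\mathbf C)\mathbf z_S]\ge\mathbf z^H(\mathbf C'-\mathbf C)\mathbf z$. Subtracting, we get

$$E[\mathbf z_S^H\mathbf C\mathbf z_S]\le\mathbf z^H(\mathbf C+\mathbf\Theta)\mathbf z.$$

Finally, completing the square on the coordinates in $\Pi_S$ shows that

$$\mathbf a^H\mathbf C_S^+\mathbf a\ge2\operatorname{Re}(\mathbf a^H\mathbf z_S)-\mathbf z_S^H\mathbf C\mathbf z_S.$$

The expectation of the right side is at least

$$2\operatorname{Re}(\mathbf a^H\mathbf z)-\mathbf z^H(\mathbf C+\mathbf\Theta)\mathbf z=\mathbf a^H(\mathbf C+\mathbf\Theta)^{-1}\mathbf a.$$

As $\mathbf a$ was arbitrary, (13) follows. ■

## Appendix B: Proof of Lemma 3

For a positive vector $\boldsymbol\xi$ of length $N$, let $R_l(\boldsymbol\xi)=e_l(\boldsymbol\xi)/e_{l-1}(\boldsymbol\xi)$ for $1\le l\le N+1$. Newton's inequalities state that $lR_l/(N-l+1)$ is nonincreasing for $1\le l\le N$. Hence $R_l$ decreases with $l$, and

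$$R_l(\boldsymbol\xi)\le\frac{N-l+1}{l}\cdot\frac{\xi_1+\dots+\xi_N}{N}. \tag{22}$$

For $2\le l\le N$, the number $R_l(\boldsymbol\xi)$ is a weighted mean of $R_l(\boldsymbol\xi_{\setminus j})$ and the larger number $R_{l-1}(\boldsymbol\xi_{\setminus j})$. The weights are $e_{l-1}(\boldsymbol\xi_{\setminus j})$ and $\xi_je_{l-2}(\boldsymbol\xi_{\setminus j})$. It follows that $R_l$ is nondecreasing in each variable, as is $R_1$, and that

$$R_l(\boldsymbol\xi)\le R_{l-1}(\boldsymbol\xi_{\setminus j}). \tag{23}$$

(a) For $j\le p$, we have $\theta_j=R_q(\boldsymbol\lambda_{\setminus j})$, and $\boldsymbol\lambda_{\setminus j}\le\boldsymbol\lambda_{\setminus p}$ entrywise. Thus $\theta_j\le\theta_p$.

For $2\le j\le p$, let $\boldsymbol\xi$ be $\boldsymbol\lambda$ with entries $1$ and $j$ deleted. By (11),

$$\rho_1-\rho_j=(\lambda_1-\lambda_j)\frac{e_q(\boldsymbol\xi)+e_{q-1}(\boldsymbol\xi)}{e_q(\boldsymbol\lambda)}.$$

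The fraction lies in $[0,1]$ because $e_q(\boldsymbol\lambda)\ge e_q(\boldsymbol\xi)+\lambda_1e_{q-1}(\boldsymbol\xi)$. For $j>p$, definition (10) and $\lambda_j\le\lambda_p$ give $\rho_j\le\rho_p$.

(b) We have $\rho_j-1=b_j\cdot\lambda_j\theta_j/(\lambda_j+\theta_j)$. For $j>p$, the last fraction is at most its value at $j=p$, so it suffices to bound it for $j\le p$. Put $s=p-q$ and $\boldsymbol\mu=(1/\lambda_1,\dots,1/\lambda_p)$. By (10) and (11),

$$\frac{\lambda_j\theta_j}{\lambda_j+\theta_j}=\frac{\lambda_je_q(\boldsymbol\lambda_{\setminus j})}{e_q(\boldsymbol\lambda)}=\frac{e_{s-1}(\boldsymbol\mu_{\setminus j})}{e_s(\boldsymbol\mu)}\le\frac{e_{s-1}(\boldsymbol\mu)}{e_s(\boldsymbol\mu)}.$$

The entries of $\boldsymbol\mu$ are at most one and sum to $p-r_p$. Therefore

$$s\,e_s(\boldsymbol\mu)=\sum_{|J|=s-1}\Big(\prod_{i\in J}\mu_i\Big)\sum_{i\notin J}\mu_i\ge(q+1-r_p)\,e_{s-1}(\boldsymbol\mu)$$

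which gives (b).

(c) By (10), $\rho_1\le1+\theta_1$. Applying (23) $h-1$ times gives $\theta_1\le R_{q-h+1}(\lambda_{h+1},\dots,\lambda_p)$. Now use (22) with $N=p-h$.

(d) The hypothesis implies $q\ge2$. Let $\boldsymbol\xi=\boldsymbol\lambda_{\setminus p}$. The identity $\sum_j\xi_je_{q-2}(\boldsymbol\xi_{\setminus j})=(q-1)e_{q-1}(\boldsymbol\xi)$ and (23) give

$$q-1=\sum_{j<p}\frac{\lambda_j}{\lambda_j+R_{q-1}(\boldsymbol\xi_{\setminus j})}\le\sum_{j<p}\frac{\lambda_j}{\lambda_j+\theta_p}.$$

Put $t=(q-1-\bar r)/p$ and $\theta=1/t-1$. Since $0<t<q/p$,

$$\sum_{j<p}\frac{\lambda_j}{\lambda_j+\theta}=\sum_{j<p}\left(t+(1-t)\frac{t(\lambda_j-1)}{1+t(\lambda_j-1)}\right)\le pt+\bar r=q-1.$$

The left side is strictly decreasing in $\theta$, so $\theta_p\le\theta$. ■

## Appendix C: Proof of Theorem 4

We construct a problem with one unknown of interest and correlated interference. We then embed it in the model of Section II.

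Let $a=(\alpha-1)/2$ and $a'=\min\{a,1\}$. Choose $s>a$ with $\omega:=(1+2s)^2<\kappa$. Choose an integer $k_0>s$ so large that

$$\omega\le\kappa(1-s/k_0),\qquad s^2/k_0\le2a'(s/a-1). \tag{24}$$

Put $\tau_j=k_0+j$. Let $\mathbf V$ be the $p\times p$ matrix with $V_{ij}=s/\tau_j$ for $i<j$ and zeros elsewhere, and let $\mathbf W=\mathbf I+\mathbf V$.

Hardy's inequality, $\sum_j(j^{-1}\sum_{i\le j}|\xi_i|)^2\le4\sum_j|\xi_j|^2$, gives $\|\mathbf V\|_2\le2s$. The matrix with entries $\min\{1/\tau_i,1/\tau_j\}$ is positive semidefinite, so $\mathbf V+\mathbf V^T\succeq-(s/k_0)\mathbf I$. Hence $(1-s/k_0)\mathbf I\preceq\mathbf W\mathbf W^T\preceq\omega\mathbf I$. By (24),

$$\mathbf M:=\omega(\mathbf W\mathbf W^T)^{-1}\quad\text{satisfies}\quad\mathbf I\preceq\mathbf M\preceq\kappa\mathbf I.$$

Define $\mathbf z\in\mathbb R^p$ by $z_1=1$ and $z_{j-1}=(1-a/\tau_j)z_j$. Put $\mathbf h=\mathbf W^{-T}\mathbf z$ and $\mathcal I(S)=\mathbf h^T\mathbf M_S^+\mathbf h$, with one row per sensor.

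Write $[k]=\{1,\dots,k\}$, and let $\mathbf W_k$ be the leading $k\times k$ block of $\mathbf W$. Since $\mathbf W$ is upper triangular, $\mathbf M[[k]]^{-1}=\mathbf W_k\mathbf W_k^T/\omega$. Also, $\mathbf W_k^T$ maps the first $k$ entries of $\mathbf h$ to $\mathbf z^{(k)}=(z_1,\dots,z_k)^T$. Thus

$$\mathcal I([k])=\omega^{-1}\sum_{j\le k}z_j^2.$$

By the block inversion formula, deleting $i$ from $[k]$ lowers $\mathcal I$ by $\Delta_i/\omega$, where

$$\Delta_i=\frac{(\mathbf W_k\mathbf z^{(k)})_i^2}{(\mathbf W_k\mathbf W_k^T)_{ii}}=\frac{\big(z_k+(s/a-1)(z_k-z_i)\big)^2}{1+s^2\sum_{j=i+1}^k\tau_j^{-2}}. \tag{25}$$

Here we used $z_j-z_{j-1}=az_j/\tau_j$. In particular, $\Delta_k=z_k^2$.

Let $i<k$ and $\delta=1-\tau_i/\tau_k>0$. The denominator of (25) is at most $1+s^2(1/\tau_i-1/\tau_k)$, which is less than $1+s^2\delta/k_0$. For the numerator, consider the function $\xi\mapsto\prod_{j=i+1}^k(1-\xi/\tau_j)$. It is decreasing and convex on $[0,k_0]$, with values $1$ at $0$, $1-\delta$ at $1$, and $z_i/z_k$ at $a$. Hence $z_i/z_k\le1-a'\delta$, and the numerator is at least $z_k^2(1+2a'(s/a-1)\delta)$. By (24), $\Delta_i>\Delta_k$. So $k$ is the unique index whose deletion from $[k]$ leaves the largest $\mathcal I$.

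Since $\ln z_j=a\ln j+O(1)$, the ratio $\mathcal I([k])/k^\alpha$ lies between two positive constants that depend only on $\alpha$ and $\kappa$. Therefore $\mathcal I([p])/\mathcal I([q])\ge2K'(p/q)^\alpha$ for a suitable $K'>0$.

Now take $n=p+1$, $\mathbf{\Sigma_w}=\mathbf I$, and

$$\mathbf{\Sigma_x}=\operatorname{diag}(1/\epsilon,\epsilon,\dots,\epsilon),\qquad\mathbf A=\big[\,\mathbf h\ \ \ \epsilon^{-1/2}(\mathbf M-\mathbf I)^{1/2}\,\big].$$

A zero row may be appended to each sensor to make $m\ge n$. Before this padding, $\mathbf C=\mathbf M+\mathbf h\mathbf h^T/\epsilon$, so $\lambda_2\le\kappa$ by interlacing.

The first unknown has error variance $1/(\epsilon+\mathcal I(S))$, and the others contribute at most $p\epsilon$ to the SSE. For small $\epsilon$, CSBS therefore removes the sensors $p,p-1,\dots,q+1$ in that order. As $\epsilon\to0$, its SSE divided by $\operatorname{tr}\{\mathbf{\Sigma_e}\}$ tends to $\mathcal I([p])/\mathcal I([q])$. Any sufficiently small $\epsilon$ gives the required array. ■
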